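# The Optimal Growth of Error Bounds Computed from $x$ and $Mx+q$ for the Monotone Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian and Ren proposed a sum of two natural residuals as a candidate for the best error bound for the linear complementarity problem. On a solvable monotone problem this sum lies between constant multiples of $d$ and $d+d^2$, where $d$ is the distance to the solution set. We show that the square is unavoidable for any function of $x$ and $Mx+q$ alone that is a global error bound for all solvable monotone problems of a given order $n\ge2$ with real data. No regularity is assumed, and the constants may depend arbitrarily on the problem. We also identify the problems responsible. On each of them the square appears under all but a countable, nowhere dense set of rescalings of one variable. On all other solvable monotone problems one explicit residual is equivalent to $d$.

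## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for an $x$ with

$$x\ge0,\qquad w:=Mx+q\ge0,\qquad x^Tw=0. \tag{1}$$

Let $\bar X$ be its solution set and $d(x)$ the distance from $x$ to $\bar X$. We call the problem *monotone* if $M$ is positive semidefinite, not necessarily symmetric, and $\bar X\neq\emptyset$. Put

$$r:=\|\min\{x,w\}\|,\qquad \nu:=\|(-x,-w)_+\|,\qquad s:=\max\{\nu,(x^Tw)_+\}. \tag{2}$$

Improving on [MaSh86], Mangasarian and Ren [MaRe93] proved that $r+s$ is a global error bound for every monotone LCP, and suggested that it is the best residual. They also observed that $r$ is bounded by a multiple of $d$, whereas their other residuals are not. Indeed $r+s$ can be of order $d^2$. Since $r$ alone is not a global error bound for all monotone problems, one may ask how much overestimation is necessary.

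We answer this question for residuals that depend only on the pair $(x,w)$. These include every residual in [MaRe93], the implicit Lagrangian [LMRS94], and the Fischer–Burmeister residual [Fis92]. Call a monotone LCP *hard* if $M$ is not skew-symmetric and some variable whose row in $M$ is nonzero is unbounded on $\bar X$. Our results are as follows.

- Take any function of $(x,w)$ that is a global error bound for all monotone LCPs of order $n$, and any hard LCP of that order. After the unbounded variable is rescaled, the function is at least a multiple of $d^2$ along a sequence with $d\to\infty$. Only a countable, nowhere dense set of scale factors can escape (Theorem 2.1). The possible exceptional sets are determined exactly (Theorem 3.3).
- An explicit function $e\le r+s$ of $(x,w)$ lies between multiples of $d$ and $d(1+\nu)$ on every monotone LCP. It is equivalent to $d$ on every monotone LCP that is not hard (Theorem 3.1). The factor $1+\nu$ is sharp (Theorem 3.2).
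- If the function must remain an error bound when a row of a monotone problem is rescaled, it must grow like $\|x\|$ on certain rays along which $d$ is bounded (Theorem 2.2).

The restriction to $(x,w)$ is essential, since the single additional number $q^Tx$ removes the square (Remark 3.1). It is also essential that the error bound be required for real data, since no countable list of test problems can force the square (Theorem 3.3).

The earlier negative results known to us concern particular residuals or particular families of them. The global validity of $r$ is studied in [LuT92], [MaRe93] and [Gow96], and the growth of a class of merit functions in [Tse96]. Our upper bounds use Hoffman's lemma with the polyhedral description of $\bar X$, as in [MaSh86], and a comparison with the homogeneous problem, as in [MaRe93] and [Gow96]. The form of Theorem 2.1 resembles Le Cam's theorem that an estimator can be superefficient only on a negligible set [LeC53], although no statistical result is used.

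We close this section with notation. The norm is the maximum norm, and other choices change only the constants. The minimum of two vectors and the positive part $(\cdot)_+$ are taken componentwise. The letters $c$ and $C$ denote positive constants that may depend on the problems under discussion, but not on $x$. A $G_\delta$ set is a countable intersection of open sets.

## 2 Lower Bounds for Residuals of the Monotone LCP

**Definition 2.1** *A **data-free residual** is any function $\Phi:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ that vanishes when $\min\{x,w\}=0$. On a given solvable LCP$(M,q)$ we say that*

1. *$\Phi$ is a **global error bound** if $d(x)\le C\,\Phi(x,Mx+q)$ for all $x$;*
2. *$\Phi$ is **two-sided** if in addition $\Phi(x,Mx+q)\le C\,d(x)$ for all $x$;*
3. *$\Phi$ **overestimates quadratically** if $\Phi(x^k,Mx^k+q)\ge c\,d(x^k)^2$ along some sequence with $d(x^k)\to\infty$.*

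We use three published results.

**(F1)** [CoPS92, Theorems 3.1.2 and 3.1.7] If $M$ is positive semidefinite and the inequalities in (1) are consistent, then $\bar X\ne\emptyset$. For any $\bar x\in\bar X$,
$$\bar X=\{x\mid x\ge0,\ Mx+q\ge0,\ (M+M^T)(x-\bar x)=0,\ q^T(x-\bar x)=0\}.$$

**(F2)** [Hof52] The distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation at that point.

**(F3)** [MaRe93, Corollary 2.2] On a monotone LCP, $d\le C(r+s)$.

Consider a monotone LCP. Since $r$ is Lipschitz and vanishes on $\bar X$, we have $\nu\le r\le Cd$. If $\bar x$ is a solution nearest to $x$, then
$$x^Tw=((M+M^T)\bar x+q)^T(x-\bar x)+(x-\bar x)^TM(x-\bar x).$$
By (F1), $(M+M^T)\bar x$ is the same for all solutions. Hence

$$r+s\le C(d+d^2),\qquad\text{and}\qquad r+s\le Cd\ \text{ if } M+M^T=0. \tag{3}$$

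Define the polyhedral cones
$$K:=\{h\mid h\ge0,\ Mh\ge0,\ (M+M^T)h=0\},\qquad K_0:=\{h\in K\mid q^Th=0\}.$$
The equation $(M+M^T)h=0$ is equivalent to $h^TMh=0$, so $K$ is the solution set of LCP$(M,0)$. By (F1), $K_0$ is the recession cone of $\bar X$, and so $\bar X$ is the sum of a polytope and $K_0$. From $M^Th=-Mh$ we obtain

$$q^Th=h^Tw+x^TMh\qquad(h\in K,\ x\in\mathbb R^n). \tag{4}$$

**Definition 2.2** *An index $j$ of a monotone LCP is **receding** if $x_j$ is unbounded on $\bar X$ and row $j$ of $M$ is nonzero. The problem is **hard** if it has a receding index and $M+M^T\neq0$.*

Fix an index $j$ and let $u$ be the $j$th unit vector. For $\theta>0$ let $D_\theta$ be the identity matrix with its $j$th diagonal entry replaced by $\theta$. For a problem $P=(M,q)$ put
$$P_\theta:=(D_\theta MD_\theta,\ D_\theta q),\qquad S_\theta(x,w):=(D_\theta^{-1}x,\ D_\theta w).$$
Thus $P_\theta$ is $P$ with $x_j$ measured in another unit. The map $S_\theta$ carries the graph $\{(x,Mx+q)\}$ of $P$ onto that of $P_\theta$, and solutions onto solutions. Monotonicity and hardness are preserved, and $S_\theta S_\delta=S_{\theta\delta}$.

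**Lemma 2.1** *Let $M'$ be positive semidefinite, and let the null space of $M'+M'^T$ be spanned by a vector $h\ge0$ with $q'^Th>0$. Then LCP$(M',q')$ has a nonempty bounded solution set.*

**Proof.** If the problem were infeasible, Farkas' lemma would give $p\ge0$ with $M'^Tp\le0$ and $q'^Tp<0$. Then $p^TM'p\le0$, so $p$ is a nonnegative multiple of $h$. This contradicts $q'^Th>0$. By (F1) the solution set is nonempty, and its recession cone is $\{0\}$. **Q.E.D.**

The next lemma is the main construction. It gives pairs $(x,w)$ whose distance from solving a hard problem is of order $|t|$. After a change of unit of relative size $O(1/|t|)$, they become pairs whose distance from solving a second, fixed problem is of order $t^2$.

**Lemma 2.2** *Let $P=(M,q)$ be hard, with receding index $j$. For every sufficiently small $\epsilon>0$ there are a monotone problem $P'=(M',q')$ with bounded solution set and a curve $(x(t),w(t))$ in the graph of $P$ such that, for all large $|t|$,*

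1. *$x_j(t)=t(t+\epsilon)$ and $c|t|\le d(x(t))\le C|t|$;*
2. *$S_{1+\epsilon/t}(x(t),w(t))$ lies in the graph of $P'$.*

*Moreover $M'-M$ is symmetric, and $(M',q')\to(M,q)$ as $\epsilon\to0$.*

**Proof.** *The curve.* Choose $h\in K_0$ with $h_j=1$. Complementarity gives $(Mh)_j=0$. At a solution, all products on the right of (4) are nonnegative and their sum is zero. Hence $w_j=0$ throughout $\bar X$. Fix $\bar x\in\bar X$ and put $x^0=\bar x-\bar x_jh$ and $w^0=Mx^0+q$. Then $x^0_j=w^0_j=0$.

Each of the conditions $(My)_j\neq0$ and $y^TMy>0$ holds outside a proper subspace. So there is a $y$ with $(My)_j=1$ and $y^TMy>0$. Subtracting $y_jh$ changes neither quantity, so we may also assume $y_j=0$. Define
$$x(t)=x^0+ty+t(t+\epsilon)h,\qquad w(t)=Mx(t)+q.$$
Then $x_j(t)=t(t+\epsilon)$ and $w_j(t)=t$. For large $|t|$ the point $x(t)-ty$ lies in $\bar x+K_0\subset\bar X$, so $d(x(t))\le|t|\,\|y\|$. Since $w_j$ vanishes on $\bar X$, we also have $d(x(t))\ge|t|/\|M\|$. This proves the first assertion.

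The map $S_{1+\epsilon/t}$ replaces $x_j(t)$ by $t^2$ and $w_j(t)$ by $t+\epsilon$. With $y_\epsilon:=y-\epsilon u$, the image of $(x(t),w(t))$ is therefore
$$\big(x^0+ty_\epsilon+t(t+\epsilon)h,\ \ w^0+\epsilon u+tMy+t(t+\epsilon)Mh\big).$$
The second assertion thus holds provided that

$$M'h=Mh,\qquad M'y_\epsilon=My,\qquad M'x^0+q'=w^0+\epsilon u. \tag{5}$$

*The second problem.* Put $m=Mu$, so that $m^Th=(M^Th)_j=-(Mh)_j=0$. The vectors $h$ and $y$ are linearly independent. For small $\epsilon$ we can therefore choose a vector $a$, bounded as $\epsilon\to0$, with $a^Th=0$ and $a^Ty_\epsilon=1$. Let $Q_\epsilon$ be the orthogonal projector onto $\{h,y_\epsilon\}^\perp$, and set
$$N=\epsilon\big(ma^T+am^T-(m^Ty_\epsilon)aa^T\big)+\sqrt\epsilon\,Q_\epsilon,$$
$$M'=M+N,\qquad q'=q+\epsilon u-Nx^0.$$
The matrix $N$ is symmetric and tends to zero with $\epsilon$. It satisfies $Nh=0$ and $Ny_\epsilon=\epsilon m$. This gives (5), as well as $(M'+M'^T)h=0$ and $q'^Th=\epsilon$.

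The form $z^T(M+Q_0)z$ is positive definite on $h^\perp$. Indeed, if it vanishes, then $z=\alpha h+\beta y$ and $0=z^TMz=\beta^2y^TMy$, so $z$ is a multiple of $h$. By continuity, $z^T(M+Q_\epsilon)z\ge c\|z\|^2$ on $h^\perp$ for small $\epsilon$. Hence
$$z^TM'z\ge\sqrt\epsilon\,z^T(M+Q_\epsilon)z-C\epsilon\|z\|^2\ge(c\sqrt\epsilon-C\epsilon)\|z\|^2\qquad(z\in h^\perp),$$
with $c$ and $C$ independent of $\epsilon$. For small $\epsilon$, then, $M'$ is positive semidefinite and $h$ spans the null space of $M'+M'^T$. Lemma 2.1 completes the proof. **Q.E.D.**

**Theorem 2.1** *Let the data-free residual $\Phi$ be a global error bound for every monotone LCP of order $n$. Let $P$ be a hard LCP of order $n$ with receding index $j$. Then there is a countable, nowhere dense $G_\delta$ set $E\subset(0,\infty)$ such that $\Phi$ overestimates quadratically on $P_\theta$ for every positive $\theta\notin E$.*

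**Proof.** Fix $\epsilon$ and $P'$ as in Lemma 2.2. Let $\tau(\theta)$ be the least positive integer that serves as an error bound constant for $\Phi$ on $P'_\theta$. Define
$$E=\{\theta\mid \tau(\theta')\to\infty\ \text{ as }\theta'\to\theta,\ \theta'\neq\theta\}.$$

That such a set is small is a classical fact about real functions, whose proof we recall. Let $U_k$ be the set of points having a punctured neighborhood on which $\tau>k$. Each $U_k$ is open and $E=\bigcap_kU_k$. Every point of $E\cap\{\tau\le k\}$ is isolated in $\{\tau\le k\}$. So $E\cap\{\tau\le k\}$ is countable for each $k$, and hence $E$ is countable. If $E$ were dense in an interval, then $E$ and its complement would be disjoint dense $G_\delta$ sets there, contrary to Baire's theorem.

Now let $\theta\notin E$. There are $\theta_k\to\theta$ with $\theta_k\ne\theta$ and $\tau(\theta_k)$ bounded. Put $t_k=\epsilon\theta_k/(\theta-\theta_k)$. Then $|t_k|\to\infty$ and $\theta=\theta_k(1+\epsilon/t_k)$. For large $k$ the pair
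$$z^k:=S_\theta(x(t_k),w(t_k))=S_{\theta_k}S_{1+\epsilon/t_k}(x(t_k),w(t_k))$$
lies in the graphs of both $P_\theta$ and $P'_{\theta_k}$.

The $x_j$-coordinate of $z^k$ is $t_k^2/\theta_k$, while that of any solution of $P'_{\theta_k}$ is at most $C/\theta_k$. The error bound for $P'_{\theta_k}$ gives, for large $k$,
$$\Phi(z^k)\ge\frac{t_k^2-C}{\theta_k\,\tau(\theta_k)}\ge c\,t_k^2.$$
In $P_\theta$, the distance from the same point to the solution set lies between two positive multiples of $|t_k|$. **Q.E.D.**

**Corollary 2.1** *Let $n\ge2$. Every data-free residual that is a global error bound for all monotone LCPs of order $n$ overestimates quadratically on some monotone LCP with symmetric matrix and rational data. Thus the exponent $2$ in (3) is the least possible for such residuals.*

**Proof.** Take $q=0$, and let $M$ be the direct sum of $\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$ and the identity of order $n-2$. This problem is hard with $j=1$. Choose a rational $\theta\notin E$. **Q.E.D.**

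Residuals such as $r+s$ and $s+s^{1/2}$ change by at most a constant factor under a change of unit. For these there are no exceptions.

**Corollary 2.2** *Let $\Phi$ be as in Theorem 2.1. Suppose that for each $j$ and $\theta$ there is a constant $C$ with $\Phi\circ S_\theta\le C\Phi$. Then $\Phi$ overestimates quadratically on every hard LCP of order $n$.*

**Proof.** Choose $\theta\notin E$ and apply $S_\theta^{-1}$ to the sequence $z^k$ above. **Q.E.D.**

**Remark 2.1** The proof of Theorem 2.1 uses the error bound only on the problems $P'_\theta$, and it works on any open interval of values of $\theta$. Suppose that $\Phi$ is a global error bound only for the monotone problems with bounded solution set in some neighborhood of $(M,q)$. Then the conclusion still holds for $\theta$ near $1$. Thus knowing the data in advance to a fixed accuracy does not help. If $M$ is symmetric, only symmetric problems are needed.

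Slightly beyond the monotone class, no function of $d$ controls the overestimation. The next theorem shows that the factor $1+\|x\|$ in the general error bound $(1+\|x\|)r$ of [MaRe93, Theorem 3.2] is then necessary for data-free residuals.

**Theorem 2.2** *Let the data-free residual $\Phi$ be a global error bound for every LCP obtained from a monotone LCP of order $n$ by multiplying one row of $[M\ \ q]$ by a positive number. Then every monotone LCP of order $n$ with a receding index has a ray on which $d$ is bounded and $\Phi(x,Mx+q)\ge c\|x\|$.*

**Proof.** Let $j$ be receding and take $h\in K_0$ with $h_j=1$, so that $(Mh)_j=0$. Choose $x^1$ such that $w^1=Mx^1+q$ has $w^1_j=1$. Let $Q$ be the orthogonal projector onto $h^\perp$, let $\epsilon>0$, and put
$$D=D_{1+\epsilon},\qquad M'=M+\epsilon Q,\qquad q'=Dw^1-M'x^1=q+\epsilon u-\epsilon Qx^1.$$
Then $q'^Th=\epsilon$. By Lemma 2.1, LCP$(M',q')$ has a nonempty bounded solution set, and LCP$(D^{-1}M',D^{-1}q')$ has the same solutions. Moreover
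$$D^{-1}\big(M'(x^1+th)+q'\big)=w^1+tMh=M(x^1+th)+q.$$
The error bound for LCP$(D^{-1}M',D^{-1}q')$ gives $\Phi(x^1+th,w^1+tMh)\ge c\|x^1+th\|$ for large $t$. In the original problem, $d(x^1+th)\le d(x^1)$ for $t\ge0$. **Q.E.D.**

## 3 A Matching Residual and Sharpness of the Bounds

We now construct a single residual that is two-sided on all monotone problems that are not hard.

**Definition 3.1** *For a pair $(x,w)$ and $\lambda\ge1+r$ let*
$$I(\lambda)=\{i\mid\max\{x_i,w_i\}>\lambda\},\qquad \pi(\lambda)=\sum_{i\in I(\lambda)}|\min\{x_i,w_i\}|.$$
*Define*
$$b=\min_{\lambda\ge1+r}\Big\{\lambda(1+\pi(\lambda))+\Big|\sum_{i\in I(\lambda)}x_iw_i\Big|\Big\},\qquad e=r+\min\{s,b\}.$$

The minimum defining $b$ is attained at $1+r$ or at one of the numbers $\max\{x_i,w_i\}$. Hence $e$ is computed from $(x,w)$ by one sort and $O(n)$ further operations, with no square roots. Since $r\le e\le r+s$, it is, like $r$, a local error bound for every solvable LCP and a global one when $M$ is an $R_0$-matrix (see [MaRe93]).

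**Lemma 3.1** *On a monotone LCP, for all $x$ and all $\lambda\ge1+r$,*

$$\operatorname{dist}(x,K)\le C(1+r), \tag{6}$$

$$c\,(1+d)\le1+r+|q^Tx|\le C(1+d), \tag{7}$$

$$\Big|q^Tx-\sum_{i\in I(\lambda)}x_iw_i\Big|\le C\lambda(1+\pi(\lambda)). \tag{8}$$

**Proof.** Consider the homogeneous system in $h$
$$h\ge0,\qquad Mh\ge0,\qquad h_i=0\ \text{ if }x_i\le\lambda,\qquad (Mh)_i=0\ \text{ if }w_i\le\lambda.$$
Since $\min\{x_i,w_i\}\le r<\lambda$, each index contributes at least one equation. So every solution lies in $K$. All components of $x$ and $w$ are at least $-r$, so $x$ violates the system by at most $\lambda+\|q\|$. Only finitely many such systems occur. By (F2) there is therefore a solution $h$ with
$$\|x-h\|+\|w-Mh\|\le C\lambda,$$
where $C$ is independent of $x$ and $\lambda$.

Taking $\lambda=1+r$ gives (6). For this $h$, (F2) also gives
$$\operatorname{dist}(h,K_0)\le C|q^Th|\le C(1+r+|q^Tx|).$$
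Since $\bar x+K_0\subset\bar X$ for a fixed solution $\bar x$, the left inequality in (7) follows. The right one holds because $r\le Cd$ and $q^Tx$ is constant on $\bar X$.

For (8), let $\lambda$ be arbitrary and consider the terms $h_iw_i+x_i(Mh)_i$ of (4).

- If $i\notin I(\lambda)$, the term is zero.
- If $x_i>\lambda$, then $w_i=\min\{x_i,w_i\}$ and $(Mh)_i=0$. The term differs from $x_iw_i$ by at most $C\lambda|w_i|$.
- If $w_i>\lambda$, then $x_i=\min\{x_i,w_i\}$ and $h_i=0$. The term differs from $x_iw_i$ by at most $C\lambda|x_i|$.

Summing and using $|q^Tx-q^Th|\le C\lambda$ proves (8). **Q.E.D.**

**Theorem 3.1** *On every monotone LCP,*

$$c\,d\le e\le C\,d\,(1+\nu). \tag{9}$$

*In particular, $e$ is equivalent to $d$ at feasible points. If the problem is not hard, then $e$ is two-sided on all of $\mathbb R^n$.*

**Proof.** Taking the minimizing $\lambda$ in (8) gives $1+r+|q^Tx|\le Cb$. Hence $d\le Cb$ by (7). Together with (F3) this proves the left inequality.

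If $d\le1$ or $M+M^T=0$, then $e\le Cd$ by (3). So let $d\ge1$. Let $A$ be the set of indices $i$ for which $x_i$ is unbounded on $\bar X$, and $B$ the set for which $w_i$ is unbounded on $\bar X$. Put
$$\Pi(x)=\sum_{i\in A}|w_i|+\sum_{i\in B}|x_i|.$$
Comparison with a nearest solution gives $x_i\le Cd$ for $i\notin A$ and $w_i\le Cd$ for $i\notin B$. For a sufficiently large constant $C_1$, the value $\lambda=C_1d$ therefore satisfies $\lambda\ge1+r$ and $\pi(\lambda)\le\Pi(x)$. By (8) and (7),

$$b\le C\lambda(1+\pi(\lambda))+|q^Tx|\le Cd\,(1+\Pi(x)). \tag{10}$$

By adding recession directions we obtain an $h\in K_0$ such that $h$ has support $A$ and $Mh$ has support $B$. Then (4) reads
$$\sum_{i\in A}h_iw_i+\sum_{i\in B}(Mh)_ix_i=0.$$
The coefficients are fixed and positive, and each $w_i$ and $x_i$ is at least $-\nu$. Hence $\Pi(x)\le C\nu$, and (9) follows from (10).

Finally, suppose that there is no receding index. Then the rows of $M$ indexed by $A$ vanish. Thus $Mh=-M^Th=0$ and $B=\emptyset$. For $i\in A$ the function $w_i$ is constant, and it is zero because $x_i>0$ at some solution. So $\Pi\equiv0$, and (10) gives $e\le Cd$. **Q.E.D.**

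Since $\nu\le Cd$, the bound (9) refines the estimate $C(d+d^2)$. The next theorem shows that it is sharp for all large values of $\nu\le d$, and not merely along one sequence.

**Theorem 3.2** *Let the data-free residual $\Phi$ be a global error bound for all monotone LCPs of order $3$. Let $j=1$ and let $P$ be given by*
$$M=\begin{bmatrix}1&-1&0\\-1&1&0\\0&0&1\end{bmatrix},\qquad q=0.$$
*For almost every $\theta>0$ there are $c,\eta_0>0$ with the following property. Whenever $\sigma\ge\eta\ge\eta_0$, the problem $P_\theta$ has a point at which*
$$d=\sigma,\qquad \eta/2<\nu<\eta,\qquad \Phi\ge c\,d\,(1+\nu).$$

**Proof.** Let $P'$ be given by
$$M'=\begin{bmatrix}1&-1&1\\-1&1&-1\\0&0&1\end{bmatrix},\qquad q'=\begin{bmatrix}1\\0\\0\end{bmatrix}.$$
Here $x^TM'x=(x_1-x_2)^2+(x_1-x_2)x_3+x_3^2\ge0$. A solution satisfies $x\ge0$ and $x^TM'x+x_1=0$, so zero is the only solution.

For $\sigma\ge t\ge1$ put
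$$x=(\sigma(t+1),\ \sigma(t+1)-t,\ \sigma),\qquad w=Mx=(t,-t,\sigma).$$
The solutions of $P_\theta$ are the points $(\alpha/\theta,\alpha,0)$ with $\alpha\ge0$. So in $P_\theta$ the pair $S_\theta(x,w)$ has $d=\sigma$ and $\nu=t$. Direct substitution shows that
$$S_{1+1/t}(x,w)=\big((\sigma t,\ \sigma(t+1)-t,\ \sigma),\ (t+1,-t,\sigma)\big)$$
lies in the graph of $P'$. Hence $S_\theta(x,w)$ lies in the graph of $P'_{\theta_t}$, where $\theta_t=\theta t/(t+1)$. With $\tau$ defined for this $P'$ as in Theorem 2.1, the first coordinate gives

$$\Phi(S_\theta(x,w))\ge\frac{\sigma(t+1)}{\theta\,\tau(\theta_t)}. \tag{11}$$

The closures of the sets $\{\tau\le k\}$, $k=1,2,\dots$, cover $(0,\infty)$. By Lebesgue's density theorem, almost every $\theta$ is a density point of one of them. Fix such a $\theta$ and the corresponding $k$.

The open interval $\{\theta_t\mid\eta/2<t<\eta\}$ lies within $2\theta/\eta$ of $\theta$, and its length is asymptotic to $\theta/\eta$. For all large $\eta$ it therefore meets the closure of $\{\tau\le k\}$. Being open, it meets $\{\tau\le k\}$ itself. Now use (11) with the corresponding $t$. **Q.E.D.**

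**Remark 3.1** By (F3), (3) and (7), the quantity $r+\min\{s,\ 1+r+|q^Tx|\}$ is equivalent to $d$ on every monotone LCP. It is not data-free. Theorems 2.1 and 3.2 thus measure how accurately the size of $q^Tx$ can be recovered from $x$ and $Mx+q$.

It remains to show that the exceptional set in Theorem 2.1 cannot be removed. For a monotone problem $P^1=(M^1,q^1)$ define, for all pairs $(x,w)$,
$$\varphi_{P^1}(x,w)=1+r+|(q^1)^Tx|+(1+\|x\|)\,\|w-M^1x-q^1\|.$$

**Lemma 3.2** *For any two monotone problems $P=(M,q)$ and $P^1$ of the same order,*
$$\gamma(P,P^1):=\sup_x\frac{d(x)}{\varphi_{P^1}(x,Mx+q)}<\infty,$$
*where $d$ refers to $P$.*

**Proof.** Write $\varphi=\varphi_{P^1}(x,Mx+q)$ and fix a solution $\bar x$ of $P$.

*Case 1: the two graphs are disjoint.* The range of the affine map $x\mapsto(M-M^1)x+q-q^1$ is closed and omits zero. Hence $\varphi\ge c(1+\|x\|)$, while $d(x)\le\|x\|+\|\bar x\|$.

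*Case 2: the graphs share a pair $(x^0,w^0)$.* Consider the polyhedral cone
$$H=\{h\in K\mid M^1h=Mh,\ (q^1)^Th=0\}.$$
Each $h\in H$ also solves LCP$(M^1,0)$. Applying (4) to both problems at $(x^0,w^0)$ gives $q^Th=(q^1)^Th=0$. Thus $H\subset K_0$. By (6) and the definition of $\varphi$, the point $x$ violates the system defining $H$ by at most $C\varphi$. So (F2) gives $d(x)\le\|\bar x\|+\operatorname{dist}(x,H)\le C\varphi$. **Q.E.D.**

**Theorem 3.3**

1. *For every countable family of monotone LCPs of order $n$, there is a continuous data-free residual that is two-sided on each member. This applies in particular to the family of all monotone problems with rational data.*
2. *Let $P$ be hard, with receding index $j$, and let $E\subset(0,\infty)$. There is a data-free residual that is a global error bound for all monotone LCPs of the same order and is two-sided on $P_\theta$ for every $\theta\in E$ if and only if $E$ is contained in a countable $G_\delta$ set. The residual can then be chosen continuous.*

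**Proof.** Given monotone problems $P^1,P^2,\dots$ and weights $W_k\ge k$, put
$$\Phi=r+\min\{s,\ \inf_kW_k\varphi_{P^k}\}.$$
Since $\varphi_{P^k}\ge1$, only finitely many terms matter on a bounded set, so $\Phi$ is continuous. On $P^k$, (7) gives $\varphi_{P^k}\le C(1+d)$. Together with (3) this yields $\Phi\le Cd$ on $P^k$. By (F3) and Lemma 3.2, $\Phi$ is a global error bound for a monotone problem $\tilde P$ whenever

$$\sup_k\gamma(\tilde P,P^k)/W_k<\infty. \tag{12}$$

For the first assertion take $W_k=k+\max_{l\le k}\gamma(P^l,P^k)$. Then (12) holds for every $\tilde P=P^l$.

In the second assertion, necessity is Theorem 2.1. For sufficiency we may assume that $E=\{\theta_1,\theta_2,\dots\}=\bigcap_kV_k$, where the $\theta_k$ are distinct and the $V_k$ are decreasing open sets. Take $P^k=P_{\theta_k}$. If $E$ is finite, (12) is automatic.

Otherwise choose $0<\rho_k<\min\{\theta_k,1/\theta_k\}$ so that the interval $(\theta_k-\rho_k,\theta_k+\rho_k)$ lies in $V_k$ and contains none of $\theta_1,\dots,\theta_{k-1}$. Every positive number, whether in $E$ or not, then lies in only finitely many of these intervals. Put $W_k=k+\exp(1/\rho_k)$.

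Fix any monotone $\tilde P$. The function $\theta\mapsto\gamma(\tilde P,P_\theta)$ is finite by Lemma 3.2, and semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable is continuous off a finite set, and grows at most like a power near any point and at infinity [BCR98, Chapter 2]. So there are a finite set $F\subset(0,\infty)$ and an integer $p\geq1$ with
$$\gamma(\tilde P,P_\theta)\le C\Big(\theta+\frac1\theta+\sum_{\alpha\in F}\frac1{|\theta-\alpha|}\Big)^p\qquad(\theta\notin F).$$
For all large $k$ we have $|\theta_k-\alpha|\ge\rho_k$ for every $\alpha\in F$. Hence $\gamma(\tilde P,P^k)\le C\rho_k^{-p}\le CW_k$ for those $k$, and (12) follows. **Q.E.D.**

## 4 Conclusion

Table 1 collects the orders of growth for $d\ge1$. The two middle columns are upper bounds. The last column applies to every data-free residual that is a global error bound for all monotone LCPs of the given order.

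**Table 1. Growth of Data-Free Global Error Bounds for the Monotone LCP**

| Problem and points | $r+s$ | $e$ | Unavoidable |
|---|---|---|---|
| $M$ skew-symmetric | $d$ | $d$ | $d$ |
| other problems that are not hard | $d^2$ | $d$ | $d$ |
| hard, feasible points | $d^2$ | $d$ | $d$ |
| hard, all points | $d^2$ | $d(1+\nu)\le Cd^2$ | $d^2$ along a sequence, outside a countable set of scalings |

Among functions of $x$ and $Mx+q$, the Mangasarian–Ren residual therefore has the smallest possible worst-case order of growth on the monotone class for $n\ge2$. The residual $e$ keeps that order and has linear growth on every monotone problem that is not hard. On a hard problem, no competitor can lower the exponent except at a countable, nowhere dense set of scalings.
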